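\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\title{Moment Estimation and Sharp Lee Bounds\\ under Stratified Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the limit theorem of Ferman, Siqueira and Possebom (2026) for moment estimators in stratified experiments with heterogeneous treatment shares. Blocks may have any size, shares may depend on the whole covariate matrix without converging, and conditional moments need not be continuous in the covariates. We find the exact worst-case size of one-sided Wald tests over these designs. The moments may also contain an unknown function of the $d_x$ covariates, provided they are orthogonal to it. When the expected moments are smooth in the value of that function, a local jackknife estimator behaves as if the function were known once its H\"older exponent exceeds $d_x/4$. No other feature of the population has to be smooth in the covariates, and the threshold cannot be lowered. Under attrition, this gives root-$n$ inference on the sharp Lee bounds, even in matched pairs. The confidence bounds remain valid when the trimming cutoff is merely measurable.
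\end{abstract}

\section{Introduction}

Experiments are often randomized within strata, with treatment shares that change from one stratum to the next, and they often lose outcomes to attrition. Ferman, Siqueira and Possebom (2026, henceforth FSS) study the two features together. Their main result, Theorem~1, is a central limit theorem for moment estimators under heterogeneous shares. They apply it to Lee--IPW bounds, a pooled version of the bounds of Lee (2009). The theorem requires bounded blocks, Lipschitz conditional moments, two high-level limit conditions on the design, and a finite-dimensional parameter. The last requirement rules out the sharp bounds. These trim at a different cutoff for each covariate value, and a stratum of two or three units cannot estimate its own cutoff.

This paper removes all four requirements. On the design side, we keep only a weak form of covariate balance and shares bounded away from zero and one. We describe every limit law of the estimator that weights by the realized shares. The variance formula of FSS is the special case in which each share is a fixed function of the unit's own covariates. For general share rules, the worst-case size of a one-sided Wald test with critical value $z$ is exactly $1-\Phi(z)+\frac14e^{-z^2/2}$. This gives critical values that are valid for every rule.

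On the moment side, we allow an unknown function $\tau(x)$ defined by a conditional moment restriction. Both sets of moments may be nonlinear and discontinuous. Our estimator fits local polynomials in small covariate cells and removes the estimation bias by a recursive jackknife. The remaining bias is at most of the order of the squared \emph{approximation} error of $\tau$. For $\tau$ with H\"older exponent $\beta$, root-$n$ inference requires only $\beta>d_x/4$ if the expected moments are sufficiently smooth in the value of $\tau$. For the sharp Lee bounds, we prove that this condition cannot be weakened. We also show that the remaining bias points outward, so coverage does not depend on $\beta$ at all.

The results connect three literatures. The first concerns inference under stratification. Bai, Liu, Shaikh and Tabord-Meehan (2026) treat finite-dimensional moment problems with blocks of fixed size, and discuss shares of the form $\eta(X_i)$. Cytrynbaum (2026) treats average effects under covariate-dependent propensities. The approximation argument that dispenses with Lipschitz conditions is his. Bugni, Canay and Shaikh (2019) cover finitely many large strata. The constant in our size bound was found by Proschan and Hunsberger (1995) for trials with data-dependent sample sizes. We show that it also governs covariate-dependent shares.

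The second concerns covariate-assisted bounds with independent observations. Semenova (2025) estimates the sharp Lee bounds when the first stages converge faster than $n^{-1/4}$, the usual condition of Chernozhukov et al.\ (2018). Over H\"older classes this means $\beta>d_x/2$. Ji, Lei and Spector (2026) use duality to obtain bounds that are valid for any first stage and tight for a sufficiently accurate one; see also Dorn, Guo and Kallus (2025) and arXiv:2612.38350. We borrow the dual form of the bound from this work. The validity result of Ji, Lei and Spector needs no outcome density, whereas ours does. In return, we obtain tightness at half the usual smoothness, under dependent assignment. For a Lipschitz cutoff we cover $d_x\le3$, while the $n^{-1/4}$ condition covers $d_x=1$.

The third concerns higher-order bias correction. The threshold $d_x/4$ is known for quadratic and doubly robust functionals (Robins et al., 2008, 2009; Liu et al., 2017). Zhang, Liu and Zhang (2026) and arXiv:2612.28523 extend these methods to further nonlinear problems. Bonhomme, Jochmans, Newey and Weidner (2026) construct moments orthogonal to any order from derivatives and i.i.d.\ copies of the data. Their nuisance parameter is finite-dimensional, and they name nonparametric components as an important extension. We use the same principle of multiplying independent estimates, in the form of a generalized jackknife (Schucany, Gray and Owen, 1971; Dhaene and Jochmans, 2015). Our setting adds three difficulties: units in a cell can have very different distributions, assignments are dependent, and sample moments have no derivatives.

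Section~\ref{sec:setting} states the assumptions. Section~\ref{sec:lee} presents the sharp bounds and the estimator. Section~\ref{sec:inference} contains the main results, and Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

\section{General Setting under Unrestricted Share Rules}\label{sec:setting}

Unit $i$ has potential data $Z_i(1)$ and $Z_i(0)$, both of which include the covariates $X_i\in\R^{d_x}$. We observe the treatment $D_i\in\{0,1\}$ and $Z_i(D_i)$. The sample is partitioned into blocks $\lambda_g$ of size $N_g$, each with $T_g$ treated units. For $i\in\lambda_g$, write
\[
\eta_i=T_g/N_g,\qquad \omega_{1i}=D_i/\eta_i,\qquad \omega_{0i}=(1-D_i)/(1-\eta_i).
\]
The letter $C$ denotes a finite positive constant that does not depend on $n$ and may change between occurrences. The abbreviation w.p.a.1 means with probability approaching one.

\begin{assumption}[Sampling and stratification]\label{a:design}
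The pairs $(Z_i(1),Z_i(0))$ are i.i.d.\ with law $Q$. Blocks and quotas are functions of $X^{(n)}=(X_1,\dots,X_n)$ and of an auxiliary random variable independent of the sample. Given the sample and that variable, the treated sets are independent across blocks and uniform over subsets of size $T_g$. For some $\underline\eta>0$, all shares lie in $[\underline\eta,1-\underline\eta]$.
\end{assumption}

Let $\cX$ be the $\sigma$-field generated by $X^{(n)}$ and the auxiliary variable. Call a sequence of partitions of the sample \emph{fine} if, summing over the parts $\lambda$,
\begin{equation}\label{eq:fine}
\frac1n\sum_\lambda\frac1{|\lambda|}\sum_{i,j\in\lambda}\min\{1,\|X_i-X_j\|\}\pto0 .
\end{equation}

\begin{assumption}[Weak covariate balancing]\label{a:fine}
The partition into blocks is fine.
\end{assumption}

Assumptions 1--3 of FSS imply these two assumptions, after changing the design on an event of vanishing probability. Matched pairs, a few large strata of a discrete covariate, and mixtures of the two are all allowed.

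Let $m_d(z;\theta,t)\in\R^{d_\theta}$ and $\rho_d(z;t)\in\R^{d_t}$ be known measurable functions, for $d\in\{0,1\}$, $\theta\in\Theta\subseteq\R^{d_\theta}$ and $t\in\R^{d_t}$. The function $\tau$ and the parameter $\theta_0$ solve $h(x,\tau(x))=0$ and $\bar m(\theta_0)=0$, where
\[
h(x,t)=\sum_d\E[\rho_d(Z(d);t)\mid X=x],\qquad
\bar m(\theta)=\sum_d\E[m^o_d(Z(d);\theta)],
\]
and $m^o_d(z;\theta)=m_d(z;\theta,\tau(x))$. Also let $\mu(x,t)=\sum_d\E[m_d(Z(d);\theta_0,t)\mid X=x]$. The observable weighted moments are
\[
m_i(\theta,t)=\sum_d\omega_{di}\,m_d(Z_i(d);\theta,t),\qquad
\rho_i(t)=\sum_d\omega_{di}\,\rho_d(Z_i(d);t).
\]
The \emph{oracle} moment is $m_i^o(\theta)=m_i(\theta,\tau(X_i))$. Suprema over $\theta$ are taken to be measurable throughout.

\begin{assumption}[Moment regularity]\label{a:moment}\leavevmode
\begin{enumerate}
\item $\inf_{\|\theta-\theta_0\|>\epsilon}\|\bar m(\theta)\|>0$ for every $\epsilon>0$.
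\item $\bar m$ has a nonsingular derivative $M$ at $\theta_0$.
\item $\E\|m_d^o(Z(d);\theta)-m_d^o(Z(d);\theta_0)\|^2\to0$ as $\theta\to\theta_0$.
\item Each coordinate of $\{m_d^o(\cdot;\theta):\theta\in\Theta\}$ is a Donsker class, and $\sup_\theta\E\|m^o_d(Z(d);\theta)\|<\infty$.
\end{enumerate}
\end{assumption}

This is Assumption 4 of FSS without its Lipschitz condition. The next assumption is needed only when the moments depend on $t$. Put $e_d(z;\theta,t)=m_d(z;\theta,t)-m_d^o(z;\theta)$.

\begin{assumption}[Nuisance regularity]\label{a:nuis}
The functions $\rho_0$, $\rho_1$ and $\tau$ are bounded and measurable. There are an integer $r\ge2$ and functions $\bar e_d(z,t)$ such that, for every ball $K\subset\R^{d_t}$, some $C_K<\infty$, all $x$ and all $t,t'\in K$:
\begin{enumerate}
\item $(t-t')^\top\{h(x,t)-h(x,t')\}\le-\|t-t'\|^2/C_K$.
\item The derivatives in $t$ of $h$ of orders $1,\dots,r-1$, and of $\mu$ of orders $1,\dots,r$, are continuous in $t$ and bounded by $C_K$. Moreover, $\partial_t\mu(x,\tau(x))=0$.
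\item $\E[\bar e_d(Z(d),t)^2\mid X=x]\le C_K\|t-\tau(x)\|$ and, for all $z$ and $\theta$,
\[
\|e_d(z;\theta_0,t)\|\le\bar e_d(z,t),\qquad
\|e_d(z;\theta,t)-e_d(z;\theta_0,t)\|\le\min\{1,\|\theta-\theta_0\|\}\,\bar e_d(z,t).
\]
\end{enumerate}
\end{assumption}

The last condition in (b) is Neyman orthogonality. Differentiability is imposed only on conditional expectations, and only in $t$. Nothing is assumed to be continuous in $x$.

\begin{remark}[Why we weight by realized shares]\label{r:nest}
A moment $m(x,d,y;\theta)$ of FSS, with propensity $\eta(x)$, corresponds to $m_1=\eta(x)m(x,1,y;\theta)$ and $m_0=\{1-\eta(x)\}m(x,0,y;\theta)$. If $\eta_i=\eta(X_i)$, our sample moment equals theirs. Otherwise the weighting matters, because their Assumptions 1--4 do not by themselves give their variance formula. For example, let $X$ be uniform and let $6$ divide $n$. Sort the units into triples. Treat one unit per triple in the lower half of the sample and two in the upper half. The unweighted moment $D-\theta$ gives $\hat\theta=1/2$ in every sample. The formula, evaluated at the limiting propensity, gives variance $1/36$.
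\end{remark}

\section{Sharp Lee Bounds under Heterogeneous-Shares Stratification}\label{sec:lee}

\subsection{Partial Identification with Covariate-Specific Trimming}

Our leading application has $Z(d)=(X,S(d),S(d)Y^*(d))$, where $S(d)$ indicates that the outcome $Y^*(d)$ is observed. The target is $\Delta_{AO}=\E[Y^*(1)-Y^*(0)\mid S(1)=S(0)=1]$. We treat the lower bound. For the upper bound, apply the assumptions and results to $-Y^*$. Define
\[
s_0(x)=\Pr(S(0)=1\mid X=x),\qquad F_x(y)=\Pr(S(1)=1,\,Y^*(1)\le y\mid X=x).
\]

\begin{assumption}[Monotone selection and interior trimming]\label{a:lee}
$S(1)\ge S(0)$ almost surely, $\E S(0)>0$, and $\E[S(d)Y^*(d)^2]<\infty$. Each $F_x$ is continuous, and has $r-1\ge1$ continuous derivatives on a known open interval $\mathcal Y$. On compact subsets of $\mathcal Y$, uniformly in $x$, these derivatives are bounded and $F_x'$ is bounded away from zero. The equation $F_x(y)=s_0(x)$ has a solution $y_0(x)$ in a fixed compact subset of $\mathcal Y$.
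\end{assumption}

The sharp lower bound on $\Delta_{AO}$ (Lee, 2009; Semenova, 2025) is
\[
\Delta^{LB}=\frac{\E[S(1)Y^*(1)\one\{Y^*(1)\le y_0(X)\}]-\E[S(0)Y^*(0)]}{\E S(0)} .
\]
Let $\ell(x,y)=y\,s_0(x)-\E[S(1)(y-Y^*(1))_+\mid X=x]$. Since $\partial_y\ell=s_0(x)-F_x(y)$, the unique maximizer of $\ell(x,\cdot)$ is $y_0(x)$. The first expectation in $\Delta^{LB}$ equals $\E\,\ell(X,y_0(X))$. This form shows what pooled trimming gives up.

\begin{proposition}[Loss from global trimming]
Suppose Assumptions~\ref{a:design} and \ref{a:lee} hold and $\eta_i=\eta(X_i)$. The Lee--IPW lower bound of FSS is strictly smaller than $\Delta^{LB}$ unless $y_0(X)/\eta(X)$ is almost surely constant.
\end{proposition}

\begin{proof}
Lee--IPW trims $\delta Y/\eta(X)$, where $\delta=\E[\eta s_0]/\E[s_0]$. It therefore keeps the observed treated units with $Y\le b\,\eta(X)$ for some constant $b$. Its trimming share is chosen so that $\E[\eta F_X(b\eta)]=\E[\eta s_0]$. Its trimmed mean is then
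\[
\E[S(1)Y^*(1)\one\{Y^*(1)\le b\eta\}]/\E[s_0]=\E\,\ell(X,b\,\eta(X))/\E[s_0].
\]
The control mean is the same in both bounds, and $y_0(x)$ uniquely maximizes $\ell(x,\cdot)$.
\end{proof}

Fix an infinitely differentiable bijection $\varphi:\R\to\mathcal Y$ with $\varphi'>0$. The sharp bound fits Section~\ref{sec:setting} with $\theta_0=\Delta^{LB}$, $\tau=\varphi^{-1}\circ y_0$, and
\begin{equation}\label{eq:leemom}
\begin{aligned}
m_1&=-S(\varphi(t)-Y)_+, &\qquad m_0&=S(\varphi(t)-Y-\theta),\\
\rho_1&=-S\one\{Y\le\varphi(t)\}, & \rho_0&=S .
\end{aligned}
\end{equation}

\subsection{Local Jackknife Estimator and Moment Conditions}\label{sec:est}

We define the estimator for the general problem. It pools nearby units into \emph{cells}, which may cut across blocks. Within a cell, $\tau(X_i)$ is approximated by $P_i\gamma$, where $P_i$ is a $d_t\times q$ matrix of regressors and $q$ is fixed. Let $k=\lceil n^\kappa\rceil$ with $1/r<\kappa<1$. If the moments do not depend on $t$, the cells serve only for variance estimation and any $\kappa\in(0,1)$ will do.

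\begin{assumption}[Covariate cells]\label{a:cells}
The cells and the matrices $P_i$ are functions of $X^{(n)}$. The cells form a fine partition, and the first $d_t$ columns of $P_i$ form the identity matrix. W.p.a.1, every cell $c$ has size $n_c\in[k/C,Ck]$, and satisfies $\max_{i\in c}\|P_i\|\le C$ and $n_c^{-1}\sum_{i\in c}P_i^\top P_i\succeq I/C$.
\end{assumption}

The approximation error is measured by
\[
\varepsilon_c^2=\min_\gamma\frac1{n_c}\sum_{i\in c}\|\tau(X_i)-P_i\gamma\|^2,\qquad R_n=\frac1n\sum_cn_c\varepsilon_c^2 .
\]

\begin{remark}[Constructing the cells]\label{r:cells}
Let $X\in[0,1]^{d_x}$.

(i) Suppose $X$ has a density bounded above and away from zero. Use cubes of side $1/\lceil(n/k)^{1/d_x}\rceil$ and polynomials of degree at most $\lceil\beta\rceil$, in coordinates rescaled to the cube. Bernstein's inequality and a union bound give Assumption~\ref{a:cells}. If $\tau$ is $\beta$-H\"older, Taylor's theorem gives $R_n\le C(k/n)^{2\beta/d_x}$.

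(ii) For an arbitrary law of $X$, order the units along the Hilbert curve, a $1/d_x$-H\"older map of $[0,1]$ onto the cube. Cut the list into runs of between $k$ and $2k$ units, and take $P_i=I$. The runs occupy parameter intervals of total length at most one. Jensen's inequality then gives Assumption~\ref{a:cells}. It also gives $R_n\le C(k/n)^{\min\{1,2\beta/d_x\}}$ if $\tau$ is $\beta$-H\"older with $\beta\le1$. After mapping each coordinate homeomorphically into $(0,1)$, this construction satisfies Assumption~\ref{a:cells} for every law on $\R^{d_x}$.
\end{remark}

Let $J=r-1$. For a function $\psi$ and points $\gamma_1,\dots,\gamma_J$, define the jackknife
\[
\cJ[\psi;\gamma_1,\dots,\gamma_J]=\sum_{\emptyset\ne\alpha\subseteq\{1,\dots,J\}}w_\alpha\,\psi(\bar\gamma_\alpha),\qquad
w_\alpha=\frac{(-1)^{J-|\alpha|}|\alpha|^J}{J!},\qquad \bar\gamma_\alpha=\frac1{|\alpha|}\sum_{j\in\alpha}\gamma_j .
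\]
For $J=2$ this is $2\psi(\frac{\gamma_1+\gamma_2}2)-\frac12\psi(\gamma_1)-\frac12\psi(\gamma_2)$. Put $a=k^{-1/2}\log^2n$.

\paragraph{Step 1: split large blocks.}
Let $L=\lceil\log n\rceil$. If $N_g\ge2L$, distribute the treated units of block $g$ uniformly at random among $\lfloor N_g/L\rfloor$ sub-blocks, in prescribed numbers that differ by at most one. Do the same with the controls. This is done after the experiment. By Lemma~\ref{l:split}, the sub-blocks again satisfy Assumptions~\ref{a:design} and \ref{a:fine}, and shares change by $O(1/\log n)$. From here on, blocks and weights refer to the sub-blocks.

\paragraph{Step 2: form folds.}
Let $f_0=1$ and $f_l=Jf_{l-1}+2$. Take $r$ groups of $f_{r-2}$ folds each, so that there are $F=rf_{r-2}$ folds. Assign each block to a fold, independently and uniformly. For cell $c$ and fold $f$, set
\[
\hat\Psi_{cf}(\gamma)=\frac F{n_c}\sum_{i\in c\cap f}P_i^\top\rho_i(P_i\gamma).
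\]

\paragraph{Step 3: estimate the local coefficients.}
A \emph{level-$0$} estimate uses one fold. It minimizes $\|\hat\Psi_{cf}\|$ over the grid $\{\gamma\in k^{-1}\mathbb Z^q:\|\gamma\|\le k\}$, with a fixed rule for ties. A \emph{level-$l$} estimate uses $f_l$ folds. It takes $J$ estimates $\hat\gamma_1,\dots,\hat\gamma_J$ of level $l-1$, computed from disjoint sets of folds, and two further folds $f'$ and $f$. Let $\hat H$ be the forward-difference Jacobian of $\hat\Psi_{cf'}$, with step $\sqrt a$, at the level-$0$ estimate from fold $f'$. The level-$l$ estimate is the jackknifed Newton step
\[
\cJ\big[\gamma\mapsto\gamma-\hat H^{-1}\hat\Psi_{cf}(\gamma);\ \hat\gamma_1,\dots,\hat\gamma_J\big],
\]
with a generalized inverse if $\hat H$ is singular. Each group $j=1,\dots,r$ yields one estimate $\hat\gamma_{cj}$ of level $r-2$.

\paragraph{Step 4: jackknife the moments.}
For a unit $i$ in cell $c$ and group $j$, use the other $J$ groups to form
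\[
\hat m_i(\theta)=\cJ\big[\gamma\mapsto m_i(\theta,P_i\gamma);\ (\hat\gamma_{cj'})_{j'\ne j}\big].
\]
If the moments do not depend on $t$, skip all four steps and set $\hat m_i=m_i^o$ and $R_n=0$. In either case, $\hat\theta_n$ is any estimator with $n^{-1}\sum_i\hat m_i(\hat\theta_n)=o_p(n^{-1/2})$.

\section{Inference for Moment-Based Estimators under Unrestricted Share Rules}\label{sec:inference}

\subsection{Asymptotic Distribution}

Let $\mu_d(x)$ and $\Sigma_d(x)$ be the conditional mean and variance of $m_d^o(Z(d);\theta_0)$ given $X=x$. Define $\Gamma=\Var(\mu_1(X)+\mu_0(X))$ and
\[
A_n=\frac1{\sqrt n}\sum_i\{\mu_1(X_i)+\mu_0(X_i)\},\qquad
\Xi_n=\frac1n\sum_i\left\{\frac{\Sigma_1(X_i)}{\eta_i}+\frac{\Sigma_0(X_i)}{1-\eta_i}\right\}.
\]
Let $\gamma_c$ be the zero of $\Psi_c(\gamma)=n_c^{-1}\sum_{i\in c}P_i^\top h(X_i,P_i\gamma)$. By Lemma~\ref{l:root}, w.p.a.1 it exists and is unique in every cell. The bias term is
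\[
B_n=\frac1n\sum_c\sum_{i\in c}\{\mu(X_i,P_i\gamma_c)-\mu(X_i,\tau(X_i))\},
\]
with $B_n=0$ if the moments do not depend on $t$.

\begin{theorem}[Asymptotics under unrestricted share rules]\label{t:main}
Suppose Assumptions~\ref{a:design}--\ref{a:moment} hold. If the moments depend on $t$, suppose also that Assumptions~\ref{a:nuis} and \ref{a:cells} hold.
\begin{enumerate}
\item We have $R_n\pto0$, $\|B_n\|\le CR_n$ w.p.a.1, and
\[
\hat\theta_n-\theta_0=-M^{-1}\Big\{\frac1n\sum_im_i^o(\theta_0)+B_n\Big\}+o_p(R_n+n^{-1/2}).
\]
\item The sequence $(A_n,\Xi_n)$ is tight. Along any subsequence on which it converges in law to $(A,\Xi)$,
\[
\Big(\frac1{\sqrt n}\sum_im_i^o(\theta_0),\ \Xi_n\Big)\dto\big(A+\Xi^{1/2}\xi,\ \Xi\big),
\]
where $A\sim\mathcal N(0,\Gamma)$, and $\xi\sim\mathcal N(0,I)$ is independent of $(A,\Xi)$.
\item If $\sqrt nR_n\pto0$ and $\Xi_n\pto\Xi$ for a constant matrix $\Xi$, then
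\[
\sqrt n(\hat\theta_n-\theta_0)\dto\mathcal N\big(0,\ M^{-1}(\Gamma+\Xi)M^{-\top}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{app:main}.
\end{proof}

When $\eta_i=\eta(X_i)$, the matrix $\Xi_n$ converges by the law of large numbers. For the moments in Remark~\ref{r:nest}, $\Gamma+\Xi$ is then the matrix $\Omega_{\eta(\cdot)}$ of FSS, and part (c) is the conclusion of their Theorem~1. With a nuisance function, the limit is the one that would obtain if $\tau$ were known.

\begin{corollary}[Sufficient smoothness]\label{c:smooth}
Suppose $X\in[0,1]^{d_x}$ and $\tau$ is $\beta$-H\"older with
\[
\beta>\frac r{r-1}\cdot\frac{d_x}4 .
\]
Suppose either that $X$ has a density bounded above and away from zero, or that $\beta\le1$ and $r\ge3$. For $\kappa$ close enough to $1/r$, the cells of Remark~\ref{r:cells} give $\sqrt nR_n\to0$.
\end{corollary}

\begin{proof}
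The condition says that $(1-1/r)2\beta/d_x>1/2$. Also, $1-1/r>1/2$ when $r\ge3$. Now apply the bounds on $R_n$ in Remark~\ref{r:cells}.
\end{proof}

For $r=2$, the estimator is ordinary cross-fitting and the condition is $\beta>d_x/2$. The condition approaches $\beta>d_x/4$ as $r$ grows. A Lipschitz $\tau$ is covered by $r=3$ when $d_x=2$ and by $r=5$ when $d_x=3$, for every covariate distribution on the cube.

\subsection{Variance Estimation and Critical Values}

For unit $i$ in cell $c$, set
\[
\hat\mu_{di}=\frac1{n_c}\sum_{j\in c}\one\{D_j=d\}\hat m_j(\hat\theta_n),\qquad
\tilde m_i=\hat m_i(\hat\theta_n)-\sum_d(\omega_{di}-1)\hat\mu_{di}.
\]
Let $\hat\Omega_n=n^{-1}\sum_i\tilde m_i\tilde m_i^\top$ and $\hat V_n=\hat M_n^{-1}\hat\Omega_n\hat M_n^{-\top}$. As in FSS, $\hat M_n$ is any consistent estimator of $M$. The matrix $\hat V_n$ is positive semidefinite, and it needs no special rule for blocks with a single treated or control unit.

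\begin{theorem}[Variance consistency and worst-case size]\label{t:size}
Suppose the conditions of Theorem~\ref{t:main} and Assumption~\ref{a:cells} hold, and $\hat M_n\pto M$.
\begin{enumerate}
\item $\hat\Omega_n-(\Gamma+\Xi_n)\pto0$.
\item Suppose $\sqrt nR_n\pto0$. Fix $v$ with $v^\top M^{-1}\{\Gamma+\E[\Sigma_1(X)+\Sigma_0(X)]\}M^{-\top}v>0$, and let $W_n=\sqrt n\,v^\top(\hat\theta_n-\theta_0)/(v^\top\hat V_nv)^{1/2}$. For every $z>0$,
\[
\limsup_n\Pr(W_n>z)\le p(z):=1-\Phi(z)+\tfrac14e^{-z^2/2}.
\]
If $\Xi_n$ has a constant probability limit, then $W_n\dto\mathcal N(0,1)$.
\item The bound $p(z)$ cannot be lowered, even for the estimation of a mean with bounded blocks.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{app:main}.
\end{proof}

For instance, $p(1.96)\approx0.062$ and $p(2.36)<0.025$. The critical value $2.36$ therefore gives a two-sided 95\% interval under every share rule. The excess size arises because the shares, and hence $\Xi_n$, can react to the covariate sampling error $A_n$.

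\subsection{Inference for the Sharp Lee Bounds}

For the moments \eqref{eq:leemom}, let $\hat s=n^{-1}\sum_i\omega_{0i}S_i(0)$. The estimator, its oracle version, and the variance estimator are
\[
\hat\Delta^{LB}=\frac1{n\hat s}\sum_i\hat m_i(0),\qquad
\hat\Delta^o=\frac1{n\hat s}\sum_im^o_i(0),\qquad \hat\sigma^2=\hat\Omega_n/\hat s^2 .
\]

\begin{theorem}[Validity without smoothness in the covariates]\label{t:lee}
Suppose Assumptions~\ref{a:design}, \ref{a:fine}, \ref{a:lee} and \ref{a:cells} hold. Then Theorems~\ref{t:main} and \ref{t:size} apply to $\hat\Delta^{LB}$, which is consistent for $\Delta^{LB}$. Moreover, $-CR_n\le B_n\le-R_n/C$ w.p.a.1. Whatever the rate of $R_n$, for every $z>0$,
\[
\limsup_n\Pr\big(\hat\Delta^{LB}-z\hat\sigma/\sqrt n>\Delta^{LB}\big)\le p(z).
\]
If $\Xi_n$ has a constant probability limit, $p(z)$ can be replaced by $1-\Phi(z)$. If also $\sqrt nR_n\pto0$, the probability converges to $1-\Phi(z)$.
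\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{app:lee}.
\end{proof}

Smoothness of the cutoff thus affects the length of the confidence interval but not its validity. We now determine how much smoothness is needed to match the oracle. Fix constants $K_j\ge1$ for $j\ge1$. Let $\mathcal Q_\beta$ consist of the laws that satisfy Assumption~\ref{a:lee} for every $r$, with $\mathcal Y=(-1,1)$, and for which:
\begin{itemize}[itemsep=0pt]
\item $X$ has a density on $[0,1]^{d_x}$ with values in $[1/2,2]$, $|Y^*(d)|\le2$, and $s_0\ge1/4$;
\item $F_x'\ge1/4$ and $|F_x^{(j)}|\le K_j$ on $\mathcal Y$, for all $x$ and $j\ge1$;
\item $|y_0|\le1/2$, and $y_0$ has $\beta$-H\"older norm at most one.
\end{itemize}

\begin{theorem}[Minimal smoothness]\label{t:lower}
Fix any design satisfying Assumption~\ref{a:design}.
\begin{enumerate}
\item An estimator $\hat\Delta$ with $\sqrt n(\hat\Delta-\hat\Delta^o)\pto0$ uniformly over $\mathcal Q_\beta$ exists if and only if $\beta>d_x/4$. In that case $\hat\Delta^{LB}$, with suitable $r$, $\kappa$ and cells, is such an estimator.
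\item Let $0<\beta<d_x/4$ and $\epsilon>0$. With suitable $r$, $\kappa$ and cells, $\hat\Delta^{LB}-\Delta^{LB}=O_p(n^{-2\beta/d_x+\epsilon})$ uniformly over $\mathcal Q_\beta$. No estimator has error $O_p(n^{-2\beta/d_x-\epsilon})$ uniformly over $\mathcal Q_\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{app:lee}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Inference for moment estimators under heterogeneous shares needs neither bounded blocks, nor Lipschitz conditional moments, nor a convergent share rule. It also extends to orthogonal moments that contain an unknown function of the covariates. Small strata therefore do not force researchers to give up sharp Lee bounds.

For applications, the results suggest weighting by the realized shares and estimating cutoffs in covariate cells rather than in randomization blocks. Normal critical values are appropriate when shares follow a fixed function of each unit's covariates. When shares react to the sample in an unrestricted way, critical values can be taken from $p(z)$.

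Some limitations remain. The results are asymptotic, and the number of folds is $2$, $12$ and $530$ for $r=2$, $3$ and $5$, so high orders are mainly of theoretical interest. Assumption~\ref{a:lee} excludes discrete outcomes and covariate values at which nothing is trimmed. Finally, Theorem~\ref{t:lower} concerns infinitely smooth outcome densities. We do not claim that the factor $r/(r-1)$ in Corollary~\ref{c:smooth} is optimal for fixed $r$.

\appendix

\section{Auxiliary Lemmas for Heterogeneous-Shares Stratification}

The variance formula for sampling without replacement gives, for fixed vectors $v_i$ with block mean $\bar v_g$,
\begin{equation}\label{eq:srs}
\E\Big[\Big\|\sum_{i\in\lambda_g}(\omega_{di}-1)v_i\Big\|^2\,\Big|\,\cX\Big]\le\frac2{\underline\eta}\sum_{i\in\lambda_g}\|v_i-\bar v_g\|^2 .
\end{equation}
Now let $V_i$ be a function of $Z_i(d)$ that may also depend on $\cX$. Given $\cX$, the $V_i$ are independent of each other and of the assignment. Applying \eqref{eq:srs} conditionally on the $V_i$ gives
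\begin{equation}\label{eq:var}
\E\Big[\Big\|\sum_i\{\omega_{di}V_i-\E[V_i\mid\cX]\}\Big\|^2\,\Big|\,\cX\Big]\le C\sum_i\E[\|V_i\|^2\mid\cX].
\end{equation}
Neither constant depends on the block sizes.

\subsection{Fine Partitions and Block Splitting}

The first lemma uses the approximation argument of Cytrynbaum (2026).

\begin{lemma}[Within-part dispersion]\label{l:fine}
For a fine sequence of partitions and any $f$ with $\E\|f(X)\|^2<\infty$, we have $n^{-1}\sum_\lambda\sum_{i\in\lambda}\|f(X_i)-\bar f_\lambda\|^2\pto0$, where $\bar f_\lambda$ is the mean over $\lambda$.
\end{lemma}

\begin{proof}
The inner sum equals $(2|\lambda|)^{-1}\sum_{i,j\in\lambda}\|f(X_i)-f(X_j)\|^2$. So \eqref{eq:fine} gives the claim for any bounded Lipschitz function $\tilde f$. The dispersion of $f$ is at most twice that of $\tilde f$ plus $2n^{-1}\sum_i\|f(X_i)-\tilde f(X_i)\|^2$. The last term has arbitrarily small expectation, because bounded Lipschitz functions are dense in $L^2$.
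\end{proof}

FSS use random sub-blocks with hypergeometric quotas to handle large label-based strata. The next lemma is a version with fixed quotas.

\begin{lemma}[Block splitting]\label{l:split}
Under Assumption~\ref{a:design}, Step 1 produces blocks of size at most $C\log n$ and changes each share by at most $C/\log n$. For large $n$, the new design satisfies Assumption~\ref{a:design} with $\underline\eta/2$. It satisfies Assumption~\ref{a:fine} if the original design does.
\end{lemma}

\begin{proof}
The average sub-block size in a split block lies in $[L,2L)$. Each treated count and each control count differs from its average by less than one. This proves the first sentence.

Within an original block, all pairs consisting of an assignment and an ordered partition with the prescribed counts are equally likely, whatever the sample. So the partition is uniform and can be included in the auxiliary variable. Given the partition, the sub-blocks are independently and uniformly randomized.

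Finally, let $\bar d$ be the average of $\min\{1,\|X_i-X_j\|\}$ over distinct pairs in an original block. That block contributes $(N_g-1)\bar d$ to the sum in \eqref{eq:fine}. A sub-block $\lambda$ contributes $(|\lambda|-1)\bar d$ in conditional expectation. Splitting therefore does not increase the conditional expectation of \eqref{eq:fine}, and Markov's inequality applies.
\end{proof}

\subsection{A Maximal Inequality for Blocks of Any Size}

Let $\mathbb G_nf=n^{-1/2}\sum_i\{f(Z_i(d))-\E f\}$ and $\mathbb G_n^\omega f=n^{-1/2}\sum_i\{\omega_{di}f(Z_i(d))-\E f\}$. As in Bai et al.\ (2026), we compare the second process with the first.

\begin{lemma}[Comparison with i.i.d.\ sampling]\label{l:max}
Under Assumption~\ref{a:design}, for any class $\mathcal F$ of integrable functions, $\E\sup_{\mathcal F}|\mathbb G_n^\omega f|\le(1+4/\underline\eta)\,\E\sup_{\mathcal F}|\mathbb G_nf|$.
\end{lemma}

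\begin{proof}
Fix the blocks and vectors $v_i$ in a normed space. Let $\mathcal R=\E\|\sum_i\epsilon_iv_i\|$, where the $\epsilon_i$ are independent random signs. Let $\mathcal K$ be the maximum of $\E\|\sum_i(D_i-\eta_i)v_i\|$ over all quotas $0\le T_g\le N_g$. We claim that $\mathcal K\le2\mathcal R$.

If $T_g\le N_g/2$, draw a uniform subset of size $2T_g$, with indicators $D_i'$, and pair its members at random. If $T_g>N_g/2$, draw a uniform subset of size $2T_g-N_g$, with indicators $D_i'$, treat it, and pair the other units at random. In both cases, treat one member of each pair by a fair coin. By symmetry this generates the required assignment, and
\[
\sum_i(D_i-\eta_i)v_i=\frac12\sum_{\text{pairs }(i,j)}\epsilon_{ij}(v_i-v_j)+\frac12\sum_i(D_i'-\E D_i')v_i .
\]
By Jensen's inequality, a signed sum over a subset of units has expected norm at most $\mathcal R$. Hence $\mathcal K\le\mathcal R+\mathcal K/2$, which proves the claim.

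Since $\sum_i\omega_{1i}=n$, we have
\[
\mathbb G_n^\omega f=\mathbb G_nf+n^{-1/2}\sum_i(D_i-\eta_i)\{f(Z_i(1))-\E f\}/\eta_i\qquad\text{for }d=1.
\]
Apply the claim conditionally on the sample and $\cX$. The contraction principle removes the factors $1/\eta_i$ at the cost of $1/\underline\eta$. Desymmetrization removes the signs at the cost of a factor $2$ (van der Vaart and Wellner, 1996, Lemma 2.3.6). The case $d=0$ is symmetric.
\end{proof}

\section{Analysis of the Local Jackknife}\label{app:jack}

Throughout this appendix, Assumptions~\ref{a:design}, \ref{a:nuis} and \ref{a:cells} hold and $n$ is large. We condition on $\cX$ and work on the event in Assumption~\ref{a:cells}. Blocks have at most $C\log n$ units. A quantity is \emph{negligible} if it is $O(n^{-b})$ for every $b$. All bounds depend on $Q$ only through the constants in these assumptions. Write $\tau_i=\tau(X_i)$ and $u_i=\|P_i\gamma_c-\tau_i\|$ for $i\in c$.

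\subsection{The Jackknife Identity}

The next lemma rests on the classical polarization identity.

\begin{lemma}[Jackknife bias]\label{l:jack}
The weights $w_\alpha$ sum to one. Let $2\le s\le J+1$, and let $\psi$ have continuous derivatives of orders $2,\dots,s$ bounded by $C$ on the unit ball around $\gamma$. Let $v_1,\dots,v_J$ be independent, with $\|v_j\|\le Ca$ and $\|\E v_j\|\le b\le Ca$. Then $\cJ\psi:=\cJ[\psi;\gamma+v_1,\dots,\gamma+v_J]$ satisfies
\[
\|\cJ\psi-\psi(\gamma)\|\le C\{\|\nabla\psi(\gamma)\|a+a^2\},\qquad
\|\E\cJ\psi-\psi(\gamma)\|\le C\{\|\nabla\psi(\gamma)\|b+b^2+a^s\}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be an $l$-linear form with $0\le l\le J$. Then
\[
|\alpha|^J\Lambda[\bar v_\alpha,\dots,\bar v_\alpha]=\sum_{(j_1,\dots,j_J)\in\alpha^J}\Lambda[v_{j_1},\dots,v_{j_l}].
\]
The sum of $(-1)^{J-|\alpha|}$ over all $\alpha$ containing $j_1,\dots,j_J$ is one if these indices are distinct and zero otherwise. Hence
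\[
\sum_\alpha w_\alpha\Lambda[\bar v_\alpha,\dots,\bar v_\alpha]=\frac1{J!}\sum_{\pi}\Lambda[v_{\pi(1)},\dots,v_{\pi(l)}],
\]
where $\pi$ ranges over permutations of $\{1,\dots,J\}$. Taking $l=0$ gives $\sum_\alpha w_\alpha=1$. By independence, the right side has expectation of norm at most $\|\Lambda\|b^l$. The first bound follows from a Taylor expansion of $\psi$ of order one, and the second from an expansion of order $s-1$.
\end{proof}

\subsection{Local Coefficients}

\begin{lemma}[Population coefficients]\label{l:root}
The function $\Psi_c$ has a unique zero $\gamma_c$. It satisfies $\|\gamma_c\|\le C$ and $\varepsilon_c^2\le n_c^{-1}\sum_{i\in c}u_i^2\le C\varepsilon_c^2$. The matrix $H_c=\nabla\Psi_c(\gamma_c)$ satisfies $\|H_c^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Apply Assumption~\ref{a:nuis}(a) along the ray from $\tau(x)$ to $t$. This gives $(t-\tau(x))^\top h(x,t)\le-\|t-\tau(x)\|/C$ when $\|t-\tau(x)\|\ge1$. Since $h$ and $\tau$ are bounded, $t^\top h(x,t)\le C-\|t\|/C$ for all $t$. Also,
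\[
\frac1{n_c}\sum_{i\in c}\|P_i\gamma\|\ge\frac1{C\|\gamma\|n_c}\sum_{i\in c}\|P_i\gamma\|^2\ge\|\gamma\|/C .
\]
So $\gamma^\top\Psi_c(\gamma)<0$ on a sphere of fixed radius, and Brouwer's theorem gives a zero inside it. On each ball, $\Psi_c$ inherits the inequality in Assumption~\ref{a:nuis}(a). This gives uniqueness and the bound on $H_c^{-1}$.

Let $\tilde\gamma$ attain $\varepsilon_c$, and put $h_i=h(X_i,P_i\gamma_c)$. Then $\|h_i\|\le Cu_i$ and $\sum_{i\in c}P_i^\top h_i=0$. Therefore
\[
\frac1C\sum_{i\in c}u_i^2\le-\sum_{i\in c}(P_i\gamma_c-\tau_i)^\top h_i=-\sum_{i\in c}(P_i\tilde\gamma-\tau_i)^\top h_i\le C(n_c\varepsilon_c^2)^{1/2}\Big(\sum_{i\in c}u_i^2\Big)^{1/2}.
\]
This proves the upper bound. The lower bound is the definition of $\varepsilon_c$.
\end{proof}

Given the folds, $\hat\Psi_{cf}(\gamma)$ has mean $\Psi_{cf}(\gamma)=(F/n_c)\sum_{i\in c\cap f}P_i^\top h(X_i,P_i\gamma)$. Except with negligible probability over the folds, for all $c$ and $f$,
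\begin{equation}\label{eq:folds}
\|\Psi_{cf}(\gamma_c)\|\le a\varepsilon_c,\qquad
\|\nabla\Psi_{cf}(\gamma_c)-H_c\|\le a,\qquad
\frac F{n_c}\sum_{i\in c\cap f}P_i^\top P_i\succeq I/C .
\end{equation}
To see the first bound, note that $\Psi_{cf}(\gamma_c)$ is a sum of independent block contributions, with total mean $\Psi_c(\gamma_c)=0$. Block $g$ contributes at most $Cn_c^{-1}\sum_{i\in c\cap\lambda_g}u_i$ in norm. By Lemma~\ref{l:root}, the squares of these bounds sum to at most $C\varepsilon_c^2(\log n)/k$. Hoeffding's inequality gives a failure probability of at most $C\exp(-\log^3n/C)$. The other two bounds follow in the same way, with $1$ in place of $u_i$. A union bound over cells and folds completes the argument.

From now on we also condition on folds satisfying \eqref{eq:folds}. The data of different blocks remain independent. By Hoeffding's inequality again, for each fixed $\gamma$,
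\begin{equation}\label{eq:hoeff}
\Pr\big(\|\hat\Psi_{cf}(\gamma)-\Psi_{cf}(\gamma)\|>a\big)\le C\exp(-\log^3n/C).
\end{equation}

\begin{lemma}[Bias reduction by recursion]\label{l:rec}
Let $0\le l\le r-2$. Except with negligible probability, a level-$l$ estimate in cell $c$ equals a random vector $\gamma^*$ such that
\[
\|\gamma^*-\gamma_c\|\le Ca\quad\text{always},\qquad
\|\E\gamma^*-\gamma_c\|\le C(a\varepsilon_c+a^{1+l/2}).
\]
The vector $\gamma^*$ depends only on the data of those blocks that meet $c$ and belong to the folds used by the estimate.
\end{lemma}

\begin{proof}
\emph{Level $0$.} By \eqref{eq:hoeff} and a union bound, except with negligible probability, $\|\hat\Psi_{cf}-\Psi_{cf}\|\le a$ on the grid and on its $q$ translates by $\sqrt a$ along the coordinate axes. On this event, $\|\hat\Psi_{cf}\|\le Ca$ at the grid point nearest to $\gamma_c$. So the minimizer $\hat\gamma$ has $\|\Psi_{cf}(\hat\gamma)\|\le Ca$. Assumption~\ref{a:nuis}(a) along rays from $\gamma_c$, together with the last part of \eqref{eq:folds}, gives
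\[
\|\Psi_{cf}(\gamma)-\Psi_{cf}(\gamma_c)\|\ge\min\{1,\|\gamma-\gamma_c\|\}/C .
\]
Hence $\|\hat\gamma-\gamma_c\|\le Ca$. Set $\gamma^*=\hat\gamma$ when this inequality holds, and $\gamma^*=\gamma_c$ otherwise.

\emph{The Jacobian.} Let $l\ge1$, so that $r\ge3$ and $h$ has two bounded derivatives on bounded sets. Consider the event above for fold $f'$. The sampling error in $\hat H$ is at most $Ca/\sqrt a$, and the differencing error is at most $C\sqrt a$. With \eqref{eq:folds}, this gives $\|\hat H-H_c\|\le C\sqrt a$. Set $H^*=\hat H$ when this inequality holds, and $H^*=H_c$ otherwise. Then $\|(H^*)^{-1}\|\le C$.

\emph{Level $l$.} Let $\gamma_1^*,\dots,\gamma_J^*$ be the vectors given by the lemma at level $l-1$. Their biases are at most $b=C(a\varepsilon_c+a^{(l+1)/2})\le Ca$. These $J$ vectors, the matrix $H^*$, and the data of fold $f$ are mutually independent. Except with negligible probability, the estimate equals
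\[
\gamma^\dagger=\cJ\big[\gamma\mapsto\gamma-(H^*)^{-1}\hat\Psi_{cf}(\gamma);\ \gamma_1^*,\dots,\gamma_J^*\big],
\]
which is bounded by $C$. Put $\psi(\gamma)=\gamma-(H^*)^{-1}\Psi_{cf}(\gamma)$. By \eqref{eq:folds},
\[
\|\psi(\gamma_c)-\gamma_c\|\le Ca\varepsilon_c,\qquad \|\nabla\psi(\gamma_c)\|\le C\sqrt a .
\]
Given $H^*$ and the $\gamma_j^*$, the vector $\gamma^\dagger$ has mean $\cJ[\psi;\gamma_1^*,\dots,\gamma_J^*]$. By \eqref{eq:hoeff}, it is within $Ca$ of that mean except with negligible probability. Apply Lemma~\ref{l:jack} conditionally on $H^*$, with $s=r-1$. It shows that $\|\gamma^\dagger-\gamma_c\|\le Ca$ except with negligible probability, and that
\[
\|\E\gamma^\dagger-\gamma_c\|\le C(a\varepsilon_c+\sqrt a\,b+b^2+a^{r-1})\le C(a\varepsilon_c+a^{1+l/2}).
\]
The last step uses $r-1\ge1+l/2$. Set $\gamma^*=\gamma^\dagger$ when $\|\gamma^\dagger-\gamma_c\|\le Ca$, and $\gamma^*=\gamma_c$ otherwise. Since $\gamma^\dagger$ is bounded, this changes the mean by a negligible amount.
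\end{proof}

\subsection{Expansion of the Jackknifed Moments}

\begin{lemma}[Oracle approximation]\label{l:oracle}
Let $\hat e_i(\theta)=\hat m_i(\theta)-m_i^o(\theta)$. Then $\|B_n\|\le CR_n$ and
\[
\frac1n\sum_i\hat e_i(\theta_0)=B_n+o_p(R_n+n^{-1/2}).
\]
There are variables $E_i$ with $n^{-1}\sum_iE_i^2=O_p(R_n^{1/2}+a)$ such that $\|\hat e_i(\theta_0)\|\le E_i$ and $\|\hat e_i(\theta)-\hat e_i(\theta_0)\|\le\min\{1,\|\theta-\theta_0\|\}E_i$ for all $\theta$. These statements are uniform over laws for which the assumptions hold uniformly.
\end{lemma}

\begin{proof}
Orthogonality gives $\|\mu(X_i,P_i\gamma_c)-\mu(X_i,\tau_i)\|\le Cu_i^2$. So $\|B_n\|\le CR_n$ by Lemma~\ref{l:root}.

By a union bound, we may replace each $\hat\gamma_{cj}$ with the vector $\gamma^*_{cj}$ from Lemma~\ref{l:rec}. Its bias is at most $b_c=C(a\varepsilon_c+a^{r/2})$. Unit $i$ is then evaluated at points $t_{i\alpha}$ with $\|t_{i\alpha}-\tau_i\|\le u_i+Ca$. These points are independent of the data in the group of unit $i$. Since the weights sum to one,
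\[
\hat e_i(\theta)=\sum_\alpha w_\alpha\sum_d\omega_{di}\,e_d(Z_i(d);\theta,t_{i\alpha}).
\]
Take $E_i=C\sum_{\alpha,d}\bar e_d(Z_i(d),t_{i\alpha})$. Assumption~\ref{a:nuis}(c) gives the two inequalities and $\E E_i^2\le C(u_i+a)$. Also, $n^{-1}\sum_iu_i\le CR_n^{1/2}$. This proves the claims about $E_i$.

Let $\psi_i(\gamma)=\mu(X_i,P_i\gamma)$, and let $\cJ\psi_i$ be its jackknife at the estimates from the other groups. Write
\[
\frac1n\sum_i\hat e_i(\theta_0)-B_n=I_n+\frac1n\sum_cU_c,
\]
where
\[
I_n=\frac1n\sum_i\{\hat e_i(\theta_0)-\cJ\psi_i+\mu(X_i,\tau_i)\},\qquad U_c=\sum_{i\in c}\{\cJ\psi_i-\psi_i(\gamma_c)\}.
\]
Put $s_n=R_n+n^{-1/2}$. We bound three terms by $s_n$ times a deterministic sequence that tends to zero.

\emph{The term $I_n$.} Given the other groups, the summands from any one group have mean zero. Applying \eqref{eq:var} to each group gives
\[
(\E\|I_n\|^2)^{1/2}\le Cn^{-1/2}(R_n^{1/4}+a^{1/2})\le C(n^{-1/8}+a^{1/2})s_n .
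\]

\emph{The mean of $\sum_cU_c$.} Orthogonality gives $\|\nabla\psi_i(\gamma_c)\|\le Cu_i$. Lemma~\ref{l:jack} with $s=r$ yields
\[
\|\E U_c\|\le Cn_c(\varepsilon_cb_c+b_c^2+a^r),\qquad \|U_c\|\le Cn_c(a\varepsilon_c+a^2).
\]
Therefore $n^{-1}\sum_c\|\E U_c\|\le C\{aR_n+(R_na^r)^{1/2}+a^r\}$. This is $o(1)s_n$, because $\kappa>1/r$ implies $\sqrt n\,a^r\to0$.

\emph{The variance of $\sum_cU_c$.} Work with one coordinate. Reveal the data one block at a time, and let $\delta_gU_c$ be the martingale increment of $U_c$ at block $g$. It vanishes unless block $g$ meets cell $c$. Each block meets at most $C\log n$ cells. By orthogonality of the increments and Cauchy--Schwarz,
\[
\Var\Big(\sum_cU_c\Big)=\sum_g\E\Big(\sum_c\delta_gU_c\Big)^2\le C\log n\sum_c\Var(U_c)\le Cn(\log n)^5(R_n+a^2).
\]
The last step uses $n_ca^2\le C\log^4n$. So the standard deviation of $n^{-1}\sum_cU_c$ is at most $C(\log n)^{5/2}(n^{-1/4}+a)s_n$. Chebyshev's inequality completes the proof.
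\end{proof}

\section{Proofs for Inference under Unrestricted Share Rules}\label{app:main}

We use three facts about a Donsker class $\mathcal F$ with $\sup_{\mathcal F}|\E f|<\infty$ (van der Vaart and Wellner, 1996, Lemma 2.3.11, Corollary 2.3.12 and Lemma 2.10.14). First, $\E\sup_{\mathcal F}|\mathbb G_nf|=O(1)$. Second, the expected supremum of $|\mathbb G_n(f-f')|$ over $f,f'\in\mathcal F$ with $\|f-f'\|_{L^2}<\delta_n$ tends to zero whenever $\delta_n\downarrow0$. Third, the squares $\{f^2:f\in\mathcal F\}$ obey a uniform weak law of large numbers. By Lemma~\ref{l:max}, the first two facts also hold for $\mathbb G_n^\omega$.

\subsection{Proof of Theorem~\ref{t:main}}

(a) Each cell admits constant fits, so Lemma~\ref{l:fine} gives $R_n\pto0$. Lemma~\ref{l:oracle} then gives $n^{-1}\sum_iE_i\pto0$. (If the moments do not depend on $t$, take $E_i=0$.) Together with the first fact, this shows that $\sup_\theta\|n^{-1}\sum_i\hat m_i(\theta)-\bar m(\theta)\|\pto0$. By Assumption~\ref{a:moment}(a), $\hat\theta_n\pto\theta_0$.

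The second fact and Assumption~\ref{a:moment}(b)--(c) give
\[
\frac1n\sum_i\{m_i^o(\hat\theta_n)-m_i^o(\theta_0)\}=M(\hat\theta_n-\theta_0)+o_p(n^{-1/2}+\|\hat\theta_n-\theta_0\|).
\]
Lemma~\ref{l:oracle} gives $n^{-1}\sum_i\hat e_i(\hat\theta_n)=B_n+o_p(s_n+\|\hat\theta_n-\theta_0\|)$, where $s_n=R_n+n^{-1/2}$. By the definition of $\hat\theta_n$,
\[
M(\hat\theta_n-\theta_0)=-\frac1n\sum_im_i^o(\theta_0)-B_n+o_p(s_n+\|\hat\theta_n-\theta_0\|).
\]
The first two terms on the right are $O_p(s_n)$. Hence $\|\hat\theta_n-\theta_0\|=O_p(s_n)$, and (a) follows.

(b) We use the three-term decomposition of Bai et al.\ (2026) and FSS. Let $\zeta_i=\sum_d\omega_{di}\{m_d^o(Z_i(d);\theta_0)-\mu_d(X_i)\}$ and $G_n=n^{-1/2}\sum_i\zeta_i$. Then
\[
\frac1{\sqrt n}\sum_im_i^o(\theta_0)=A_n+G_n+\frac1{\sqrt n}\sum_d\sum_i(\omega_{di}-1)\mu_d(X_i).
\]
The last term is $o_p(1)$ by \eqref{eq:srs} and Lemma~\ref{l:fine}. The ordinary central limit theorem gives $A_n\dto\mathcal N(0,\Gamma)$. The matrices $\Xi_n$ are tight because the shares are bounded away from zero and one.

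Given $\cX$ and the assignment $D^{(n)}$, the $\zeta_i$ are independent with mean zero. Since $\omega_{1i}\omega_{0i}=0$, their average variance is
\begin{equation}\label{eq:avgvar}
\frac1n\sum_i\Big\{\omega_{1i}\frac{\Sigma_1(X_i)}{\eta_i}+\omega_{0i}\frac{\Sigma_0(X_i)}{1-\eta_i}\Big\}=\Xi_n+o_p(1).
\end{equation}
The equality follows from \eqref{eq:srs} for bounded $\Sigma_d$, and then by truncation in $L^1$. The norms $\|\zeta_i\|$ are dominated by i.i.d.\ square-integrable variables, so the conditional Lindeberg condition holds in probability. Hence, for every $u$,
\[
\E[e^{\mathrm iu^\top G_n}\mid\cX,D^{(n)}]-e^{-u^\top\Xi_nu/2}\pto0 .
\]
Multiply by a bounded continuous function of the $\cX$-measurable pair $(A_n,\Xi_n)$ and take expectations. Along the subsequence, this gives $(A_n,\Xi_n,G_n)\dto(A,\Xi,\Xi^{1/2}\xi)$, which proves (b).

(c) This follows from (a) and (b). \qed

\subsection{Proof of Theorem~\ref{t:size}}

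(a) Write $\|v_i\|_n^2=n^{-1}\sum_i\|v_i\|^2$. Lemma~\ref{l:oracle} gives $\|\hat m_i(\hat\theta_n)-m_i^o(\hat\theta_n)\|_n\pto0$. The third fact, applied to $m_d^o(\cdot;\theta)-m_d^o(\cdot;\theta_0)$, and Assumption~\ref{a:moment}(c) give $\|m_i^o(\hat\theta_n)-m_i^o(\theta_0)\|_n\pto0$.

Averaging within cells is a contraction for $\|\cdot\|_n$. So, up to $o_p(1)$ in this norm, $\hat\mu_{di}$ is the cell average of $\omega_{dj}m^o_d(Z_j(d);\theta_0)$. By \eqref{eq:var}, this average is within $O_p(k^{-1/2})$ of the cell average of $\mu_d(X_j)$ in the same norm. Lemma~\ref{l:fine} then gives $\|\hat\mu_{di}-\mu_d(X_i)\|_n\pto0$. Consequently $\|\tilde m_i-m_i^*\|_n\pto0$, where $m_i^*=\mu_1(X_i)+\mu_0(X_i)+\zeta_i$.

By Cauchy--Schwarz, $\hat\Omega_n=n^{-1}\sum_im_i^*m_i^{*\top}+o_p(1)$. Given $\cX$ and $D^{(n)}$, these summands are independent, and they are dominated by i.i.d.\ integrable variables. By truncation and Chebyshev's inequality, their average is within $o_p(1)$ of its conditional mean. By \eqref{eq:avgvar}, that mean is $\Gamma+\Xi_n+o_p(1)$.

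(b) Every subsequence has a further subsequence as in Theorem~\ref{t:main}(b). Along it, with $u=-M^{-\top}v$,
\[
W_n\dto\frac{u^\top A+u^\top\Xi^{1/2}\xi}{\{u^\top(\Gamma+\Xi)u\}^{1/2}} .
\]
The denominator is positive because $\Xi\succeq\E[\Sigma_1(X)+\Sigma_0(X)]$. The limit has the law of $\varrho\xi_1+(1-\varrho^2)^{1/2}\xi_2$, where $\xi_1$ and $\xi_2$ are independent standard normals and $\varrho\in[0,1]$ is random. It is standard normal if $\Xi$ is constant. In general, it is at most $\{(\xi_1)_+^2+(\xi_2)_+^2\}^{1/2}$. Conditioning on the two signs gives
\[
\Pr\{(\xi_1)_+^2+(\xi_2)_+^2\ge z^2\}=\tfrac12\Pr(\chi_1^2\ge z^2)+\tfrac14\Pr(\chi_2^2\ge z^2)=p(z).
\]
The portmanteau theorem gives the claim.

(c) Fix an integer $N\ge2$. Let $Y(1)=X+N^{-1/4}U$, where $X$ and $U$ are independent standard normals. Take $m_1=Y-\theta$, $m_0=0$ and $\Theta=[-1,1]$. Sort the units by $X$ into blocks of size $N$, with the remainder added to the last block. In every block, treat $T(A_n)\in\{1,\dots,N-1\}$ units. Here $A_n=n^{-1/2}\sum_iX_i$ is exactly standard normal.

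The assumptions hold, with $\Gamma=1$ and $\Xi_n=\sqrt N/T(A_n)+o(1)$. Choosing the function $T$ to maximize the limiting conditional rejection probability gives
\[
\lim_n\Pr(W_n>z)=\E\max_{s\in\mathcal S_N}\Big\{1-\Phi\Big(\frac{z\sqrt{1+s^2}-\xi_1}s\Big)\Big\},\qquad
\mathcal S_N=\{N^{1/4}T^{-1/2}:1\le T<N\}.
\]
As $N\to\infty$, every $s>0$ is a limit of points of $\mathcal S_N$. The infimum over $s>0$ of the argument of $\Phi$ equals $\{z^2-(\xi_1)_+^2\}^{1/2}$ if $\xi_1<z$, and $-\infty$ if $\xi_1>z$. By bounded convergence, the expectation tends to $\Pr\{(\xi_1)_+^2+(\xi_2)_+^2>z^2\}=p(z)$. \qed

\section{Proofs for the Sharp Lee Bounds}\label{app:lee}

\subsection{Proof of Theorem~\ref{t:lee}}

For the moments \eqref{eq:leemom},
\[
h(x,t)=s_0(x)-F_x(\varphi(t)),\qquad \partial_t\mu(x,t)=\varphi'(t)h(x,t).
\]
So Assumption~\ref{a:lee} implies Assumption~\ref{a:nuis}(a)--(b). The increments $e_d$ do not depend on $\theta$, and part (c) holds with $\bar e_d=|\varphi(t)-y_0(x)|$. Integrating $\partial_t\mu$ gives $\mu(x,t)-\mu(x,\tau(x))\le-|t-\tau(x)|^2/C$ on bounded sets. Lemmas~\ref{l:root} and \ref{l:oracle} then give $-CR_n\le B_n\le-R_n/C$.

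By \eqref{eq:var}, $\hat s\pto\E S(0)$ and $\hat\Delta^o-\Delta^{LB}=O_p(n^{-1/2})$. By Lemma~\ref{l:oracle},
\begin{equation}\label{eq:leeexp}
\hat\Delta^{LB}-\hat\Delta^o=B_n/\hat s+o_p(R_n+n^{-1/2}).
\end{equation}
Since $R_n\pto0$, the estimator is consistent. The moments are affine in $\theta$. So Assumption~\ref{a:moment} holds on a compact interval around $\Delta^{LB}$, with $M=-\E S(0)$. The variance condition in Theorem~\ref{t:size}(b) holds because $F'_x(y_0(x))>0$ implies $\Sigma_1(x)>0$.

W.p.a.1, the negative term $B_n/\hat s$ in \eqref{eq:leeexp} outweighs the $o_p(R_n)$ part of the remainder. Hence
\[
\sqrt n(\hat\Delta^{LB}-\Delta^{LB})/\hat\sigma\le\sqrt n(\hat\Delta^o-\Delta^{LB})/\hat\sigma+o_p(1),
\]
with equality up to $o_p(1)$ if $\sqrt nR_n\pto0$. Theorems~\ref{t:main}(b) and \ref{t:size}(a) need no rate for $R_n$. So the proof of Theorem~\ref{t:size}(b) applies to the right side, which gives the remaining claims. \qed

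\subsection{Proof of Theorem~\ref{t:lower}}

\paragraph{Upper bounds.}
Use the cells of Remark~\ref{r:cells}(i), a small $\kappa$, and $r>1/\kappa$. Assumptions~\ref{a:nuis} and \ref{a:cells} hold uniformly over $\mathcal Q_\beta$, and $R_n\le Cn^{-2\beta(1-\kappa)/d_x}$. Equation \eqref{eq:leeexp} and the bound $\hat\Delta^o-\Delta^{LB}=O_p(n^{-1/2})$ are uniform, and neither uses Assumption~\ref{a:fine}. Taking $\kappa$ small enough gives the positive statements in (a) and (b).

\paragraph{A family of laws.}
The lower bounds use mixtures over small cubes, as in Robins et al.\ (2009). Aronow and Lopatto (2026) prove related lower bounds for variance estimation under rough designs.

Split $[0,1]^{d_x}$ into $\nu^{d_x}$ cubes of side $1/\nu$. Let $\chi$ be smooth and compactly supported in $(0,1)^{d_x}$, with $\int\chi=0$ and $\int\chi^2=1$. Let $\chi_j$ be its copy on cube $j$, with only the argument rescaled. Let $X$ be uniform, $S(1)=1$ and $Y^*(0)=0$. Given $X=x$ in cube $j$, let $S(0)$ and $Y^*(1)$ be independent, with $s_0(x)=1/2+\sigma_j\delta\chi_j(x)$. The density of $Y^*(1)$ is $v_j/2$ on $|y|\le1$ and $(1-v_j)/2$ on $1<|y|\le2$. Here $\sigma_j\in\{-1,0,1\}$ and $v_j\in[1/2,1]$.

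Then $F_x(y)=1/2+v_jy/2$ on $\mathcal Y$, and $y_0(x)=2\sigma_j\delta\chi_j(x)/v_j$. These laws belong to $\mathcal Q_\beta$ whenever $\delta\le c_0\nu^{-\beta}$, for a small constant $c_0>0$. Direct integration gives
\begin{equation}\label{eq:family}
\ell(x,0)=\frac{v_j}2-\frac34,\qquad \ell(x,y_0(x))-\ell(x,0)=\frac{\sigma_j^2\delta^2\chi_j(x)^2}{v_j}.
\end{equation}
The covariates, the design and the assignment have the same joint law throughout the family. Let $n_j$ be the number of units in cube $j$.

\paragraph{Necessity in (a).}
Let $\beta\le d_x/4$. Take $\nu=\lceil n^{1/d_x}\rceil$, $\delta=c_0\nu^{-d_x/4}$ and all $v_j=1$, so that $\sqrt n\delta^2\to c_0^2$. Let $Q_0$ have all $\sigma_j=0$. Compare it with the mixture of the laws $Q_\sigma$ over independent random signs $\sigma_j$.

Given $\cX$ and $D^{(n)}$, the likelihood ratio of the mixture has second moment under $Q_0$ equal to
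\[
\E_{\sigma,\sigma'}\prod_j\ \prod_{i\in\text{cube }j:\,D_i=0}\{1+4\sigma_j\sigma_j'\delta^2\chi_j(X_i)^2\}\le\prod_j\cosh(C\delta^2n_j)\le\exp\Big(C\delta^4\sum_jn_j^2\Big).
\]
This is $O_p(1)$, because $\E\sum_jn_j^2\le2n$. By Cauchy--Schwarz, events with vanishing probability under $Q_0$ also have vanishing probability under the mixture.

Let $\hat\Delta_0^o$ and $\hat\Delta_\sigma^o$ be the oracle statistics that use the cutoffs of $Q_0$ and $Q_\sigma$. Suppose $\hat\Delta$ had the property in (a). Under the mixture, both $\sqrt n(\hat\Delta-\hat\Delta_0^o)$ and $\sqrt n(\hat\Delta-\hat\Delta_\sigma^o)$ would then be $o_p(1)$. But \eqref{eq:family} and \eqref{eq:var} show that, under $Q_\sigma$ and uniformly in $\sigma$,
\[
\hat\Delta_\sigma^o-\hat\Delta_0^o=\{\delta^2+O_p(\delta/\sqrt n)\}/\hat s=\{2c_0^2+o_p(1)\}/\sqrt n .
\]
This is a contradiction.

\paragraph{Lower bound in (b).}
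Take $\nu=\lceil n^{(1+\epsilon)/d_x}\rceil$, $\delta=c_0\nu^{-\beta}$ and all $\sigma_j=1$. Fix an integer $K>1/\epsilon$. On $K+2$ equally spaced points of $[1/2,1]$, indexed by $l=0,\dots,K+1$, put masses $2^{-K}\binom{K+1}l$. Let $\pi_0$ and $\pi_1$ be the probability measures formed by the even and the odd indices. Their difference is a multiple of a finite difference of order $K+1$. So they have equal moments up to order $K$. They give different means to $1/v$, whose derivative of order $K+1$ does not vanish.

Draw the $v_j$ independently from $\pi_0$ or from $\pi_1$. By \eqref{eq:family} and $\E S(0)=1/2$,
\[
\Delta^{LB}=-\frac32+\nu^{-d_x}\sum_j\Big(v_j+\frac{2\delta^2}{v_j}\Big).
\]
The two prior means of $\Delta^{LB}$ differ by a fixed nonzero multiple of $\delta^2$. Its prior standard deviations are $O(\nu^{-d_x/2})$, which is $o(\delta^2)$ because $\beta<d_x/4$.

Given $\cX$ and $D^{(n)}$, the likelihood factors over cubes. The factor for cube $j$ is a polynomial in $v_j$ of degree at most $n_j$. So the two mixtures coincide when all $n_j\le K$. This event fails with probability at most $\nu^{d_x}(n/\nu^{d_x})^{K+1}\le n^{1-\epsilon K}\to0$. The total variation distance between the mixtures therefore tends to zero. An estimator with uniform error $o_p(\delta^2)$ would distinguish them with probability tending to one, so none exists. Finally, $\delta^2$ is of order $n^{-2\beta(1+\epsilon)/d_x}$, and $n^{-2\beta/d_x-\epsilon}=o(\delta^2)$. \qed

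\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Bai, Y., J. Liu, A. M. Shaikh and M. Tabord-Meehan (2026). On the efficiency of highly stratified experiments. arXiv:2307.15181.
\item Bonhomme, S., K. Jochmans, W. K. Newey and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.
\item Bugni, F. A., I. A. Canay and A. M. Shaikh (2019). Inference under covariate-adaptive randomization with multiple treatments. \emph{Quantitative Economics} 10.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\item Cytrynbaum, M. (2026). Fine stratification of survey experiments. arXiv:2111.08157.
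\item Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82.
\item Dorn, J., K. Guo and N. Kallus (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{Journal of the American Statistical Association} 120.
\item \emph{Efficient estimation of sharp bounds in a class of potential outcomes models} (2026). arXiv:2612.38350.
\item Ferman, B., D. Siqueira and V. Possebom (2026). Partial identification under stratified randomization. arXiv:2601.12566.
\item \emph{Higher-order deep debiasing for nonlinear functionals of regression} (2026). arXiv:2612.28523.
\item Ji, W., L. Lei and A. Spector (2026). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76.
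\item Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Proschan, M. A. and S. A. Hunsberger (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.
\item Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.
\item Schucany, W. R., H. L. Gray and D. B. Owen (1971). On bias reduction in estimation. \emph{Journal of the American Statistical Association} 66.
\item Semenova, V. (2025). Generalized Lee bounds. \emph{Journal of Econometrics}. arXiv:2008.12720.
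\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhang, Y., L. Liu and Z. Zhang (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\end{list}

\end{document}
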